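# Optimal Convergence Rates of Adaptive One-Bit Quantization for Arbitrary Sampling Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive one-bit architecture of Fang, Shen and Li, the measurements of a sparse signal are acquired once. They are then compared, round after round, with thresholds fed back by the decoder. This paper asks by what factor one round can reduce the reconstruction error, and answers the question for every sampling matrix up to an absolute constant. The best factor lies between $\sigma/(2e)$ and $e\sigma$, where $\sigma$ is the fractional number of disjoint bases among the rows of the matrix, restricted to the worst support. Conditioning and ambient dimension play no role. This rate requires random thresholds: deterministic schemes always reach order $\sigma/\ln\sigma$, and for some matrices they do no better. An explicit bound for finitely many rounds is also given.

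## I. Introduction

Compressed sensing seeks a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from the linear measurements
$$y=Ax,\qquad A\in\mathbb R^{m\times n}.$$
In one-bit compressed sensing [1], each entry of $y$ is only compared with a threshold. After one such comparison per entry, the worst-case error is at least of order $K/m$ [2], [3]. Gaussian matrices attain this order up to logarithmic factors in $m$ and $n$ [3], even with an efficient decoder [4]. A recent account is given in [5].

Adaptive thresholds remove this barrier. Kamilov et al. [6] place the thresholds according to the current estimate of the signal. Baraniuk et al. [7] prove exponential decay: each new batch of order $K\ln(n/K)$ Gaussian measurements halves the error, uniformly over signals and in polynomial time. Inserting the best one-round bounds into such a recursion would give a factor $m/K$ per batch of $m$ bits, divided by logarithms that include $\ln(n/K)$. These guarantees depend on the matrix being random and well conditioned.

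Fang, Shen and Li [8] proposed an architecture in which no new measurements are taken. The vector $y$ is held at the encoder and quantized repeatedly. Each threshold is the predicted measurement plus a random deviation, and in their experiments the deviation shrinks tenfold per round. Their theorem bounds the error once the thresholds are close to $y$. It does not say how fast the thresholds can get there.

This architecture has an obvious competitor. Each comparator can bisect its own measurement, which halves the error in every round without using the other comparators. It is therefore natural to ask how much faster a joint decoder can be, and which property of $A$ decides the matter.

We show that the deciding property is combinatorial. It is the base packing number, or strength, of the rows of $A$ [9]. We also determine exactly when bisection can be beaten, and how much the randomness of the thresholds is worth. The proofs borrow the repeated rescaling of an interval from Horstein's feedback scheme [10], [11], and one-inclusion prediction [12] and double sampling [13] from learning theory.

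Section II sets up the problem and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes.

## II. Problem Formulation

Let $\mathcal X$ be the set of $K$-sparse vectors with $\|x\|_2\le1$, and let $a_i^T$ be the $i$th row of $A$. In round $t$ the decoder chooses thresholds $\tau^{(t)}\in\mathbb R^m$ and receives
$$b^{(t)}=\operatorname{sign}(y-\tau^{(t)}),$$
with the convention $\operatorname{sign}(0)=-1$. It then outputs an estimate $\hat x^{(t)}$. A *scheme* computes its thresholds and estimates from $A$, the bits received so far, and a random seed.

Recovery is impossible if the kernel of $A$ contains a nonzero $2K$-sparse vector. We assume throughout that it does not. Then there are $\nu,\Lambda>0$ with
$$\nu\|u\|_2\le\|Au\|_\infty\le\Lambda\|u\|_2\quad\text{for all $2K$-sparse }u. \tag{1}$$

Let $\rho^*$ be the supremum of those $\rho$ for which some scheme satisfies
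$$\sup_{x\in\mathcal X}P\big(\|\hat x^{(t)}-x\|_2>\rho^{-t}\big)\to0\quad\text{as }t\to\infty .$$
Define $\rho_{\rm det}$ in the same way for schemes without a seed. In that case the error bound holds for all signals simultaneously once $t$ is large. Bisection and (1) give $\rho^*\ge\rho_{\rm det}\ge2$.

Write $\mathbb R^S$ for the vectors supported on $S$. For a subspace $V$, let $\operatorname{supp}(AV)$ be the set of rows that do not vanish identically on $V$. The *strength* of $A$ is
$$\sigma=\min_{|S|=K}\ \min_{\{0\}\ne V\subseteq\mathbb R^S}\frac{|\operatorname{supp}(AV)|}{\dim V}. \tag{2}$$
Thus $1\le\sigma\le m/K$. By Edmonds' theorem [9], $\lfloor\sigma\rfloor$ is the largest $r$ such that every $m\times K$ column submatrix contains $r$ disjoint sets of $K$ linearly independent rows.

## III. Speed of Adaptive Quantization: Analysis

**Theorem 1.** *For every matrix satisfying (1),*
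$$\max\Big\{2,\frac{\sigma}{2e}\Big\}\le\rho^*\le\min\{2^\sigma,\ e\sigma\}.$$
*Moreover, $\rho^*=2$ if and only if $\sigma=1$.*

The condition $\sigma=1$ says that some $K$-sparse vector is seen by exactly one comparator. In every other case bisection is suboptimal.

**Theorem 2.** *For every matrix satisfying (1),*
$$\rho_{\rm det}\ge\frac{\sigma}{10e\ln(2e\sigma)}.$$
*Conversely, let $D$ be a sufficiently large integer, $K=2D$, $m=D^2$ and $n\ge2K$. There is an $m\times n$ matrix, with all square submatrices invertible, for which $\sigma=D/2$ and $\rho_{\rm det}\le12\sigma/\ln\sigma$.*

The third result concerns finitely many rounds. It uses the hypothesis of [8, Theorem 1]: every submatrix $\bar A$ formed by $\kappa$ rows satisfies
$$\|\bar Au\|_2^2\ge\mu\|u\|_2^2\quad\text{for all $2K$-sparse }u. \tag{3}$$

**Theorem 3.** *Assume (3) with $\mu>0$ and $\kappa\le m/2$. Let $R>0$ and $T\ge2$, and put*
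$$H=2K\log_2\frac{2em}{K}+4+\frac4T\log_2\binom nK .$$
*There is a deterministic scheme with $T+\lceil\log_2(mT^2)\rceil$ rounds such that, for every $K$-sparse $x$ with $\|Ax\|_\infty\le R$,*
$$\|\hat x-x\|_2\le2eR\sqrt{\frac\kappa\mu}\,\Big(\frac{2e^2H}{m}\Big)^T .$$

*Remark 1:* Condition (3) implies $\sigma\ge1+(m-\kappa)/K$, whatever the value of $\mu>0$. Indeed, if $\dim V=d$, some nonzero $v\in V$ is annihilated by $d-1$ chosen rows of $\operatorname{supp}(AV)$. The vector $Av$ still has at least $m-\kappa+1$ nonzero entries, so $|\operatorname{supp}(AV)|\ge m-\kappa+d$.

The same argument gives $\sigma=m/K$ when all $K\times K$ submatrices are invertible. Hence, for $m\ge2K$, a Gaussian matrix almost surely satisfies
$$\frac{m}{2eK}\le\rho^*\le\frac{em}{K}$$
for every $n$. So does a Vandermonde matrix with distinct positive nodes, however badly conditioned it is.

*Remark 2:* The proof of the bound $em/K$ also applies to schemes that choose $m$ new rows in every round. For a generic matrix, reusing the measurements therefore costs at most $\log_2(2e^2)<4$ bits of precision per round. Compared with the recursions described in Section I, Theorem 1 removes both the logarithmic losses and the assumptions on the distribution of $A$. In Theorem 3, the cost $\log_2\binom nK$ of the support is shared among the rounds.

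*Remark 3:* Suppose $|A_{ij}|\le1$ and $\|Au\|_2^2\ge cm\|u\|_2^2$ for $K$-sparse $u$, as for Bernoulli and partial Hadamard matrices with the restricted isometry property. Summing over an orthonormal basis of $V$ gives $cm\dim V\le K|\operatorname{supp}(AV)|$, so $\sigma\ge cm/K$. In contrast, a column with only $D$ nonzero entries forces $\sigma\le D$, however large $m$ is. Finally, a $q$-level quantizer acts as $q-1$ copies of a row, so the results cover it with $\sigma$ replaced by $(q-1)\sigma$.

## IV. Proof of Theorem 1

A set $\mathcal B\subseteq\{\pm1\}^k$ *shatters* a set of coordinates if it realizes every sign pattern on them. Its VC dimension is the largest size of a shattered set. We use three known facts.

- **(F1)** If the VC dimension is at most $d$, with $1\le d\le k$, then $|\mathcal B|\le(ek/d)^d$ [14]. This applies to the sign patterns of $k$ affine functions on a $d$-dimensional space.
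- **(F2)** Join the elements of $\mathcal B$ that differ in exactly one coordinate. The edges can be oriented so that no out-degree exceeds the VC dimension [12].
- **(F3)** If a sum of independent Bernoulli variables has mean at least an integer $h$, then it is at least $h$ with probability at least $1/2$ [15].

After proving the upper bound, we show that one round estimates the average measurement well on any prescribed nonlinear scales. Updating the scales makes these gains accumulate. A scheduling argument then extends them from the average measurement to all measurements.

### A. The upper bound

Let $V$ attain the minimum in (2), and put $d=\dim V$. On $V$, only $\sigma d$ bits of a round depend on the signal. By (F1), a round has at most $\Pi=\min\{2^\sigma,e\sigma\}^d$ outcomes. For a fixed seed, $\hat x^{(t)}$ thus takes at most $\Pi^t$ values on $V$.

If $x$ is uniform in the unit ball of $V$, comparing volumes gives
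$$P\big(\|\hat x^{(t)}-x\|_2\le\rho^{-t}\big)\le(\Pi\rho^{-d})^t .$$
Hence $\rho^*\le\Pi^{1/d}$. This is the cell-counting argument of [2], [3], applied to the worst subspace. In particular, $\sigma=1$ implies $\rho^*=2$.

### B. One round

Call $Q\subseteq[0,1]^k$ *$(d,\zeta)$-thin* if it consists of the points of the cube within $\ell_\infty$-distance $\zeta$ of a given $d$-dimensional affine subspace.

**Lemma 1.** *Let $Q,Q'$ be $(d,\zeta)$-thin. Let $G_1,\dots,G_k$ be increasing $\Gamma$-Lipschitz bijections of $[0,1]$. Write $G(z)=(G_i(z_i))_i$ and $p=2k4^k\Gamma\zeta$. Draw the thresholds $\tau_i$ independently, with distribution functions $G_i$.*

*(a) There is an estimate $\hat u\in[0,1]^k$, computed from $\tau$ and $b=\operatorname{sign}(y-\tau)$, such that*
$$E\|\hat u-G(y)\|_1\le d+kp\quad\text{for every }y\in Q.$$

*(b) Let $\Delta(Q,Q')$ be the supremum of $\|G(z)-G(z')\|_1$ over $z\in Q$, $z'\in Q'$ with $\operatorname{sign}(z-\tau)=\operatorname{sign}(z'-\tau)$. Set it to $0$ if there is no such pair. If $d\ge1$, then for every integer $h\ge0$,*
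$$P\big(\Delta(Q,Q')>h\big)\le2^{1-h}(2ek/d)^{2d}+4p .$$

*Proof.* Let $\tau'$ be an independent copy of $\tau$. We first show that, except with probability at most $p$, the patterns of $Q$ on these $2k$ thresholds have VC dimension at most $d$.

Two thresholds on the same coordinate cannot be shattered. So consider $d+1$ thresholds on distinct coordinates $J$, and denote them by $\tau_J$. There are $c\in\mathbb R^J$ with $\|c\|_\infty=1$ and $s\in\mathbb R$ such that $|c^Tz_J-s|\le k\zeta$ on $Q$.

If the thresholds are shattered, the patterns $\pm\operatorname{sign}(c)$ give $z,z'\in Q$ with $c^Tz_J\ge c^T\tau_J\ge c^Tz'_J$. Hence $|c^T\tau_J-s|\le k\zeta$. By conditioning on all thresholds except one with $|c_i|=1$, we see that this has probability at most $2k\zeta\Gamma$. A union bound over at most $4^k$ choices proves the claim.

(a) Let $\mathcal B(\tau)=\{\operatorname{sign}(z-\tau):z\in Q\}$. Fix an orientation as in (F2) for every possible such set. Predict $b_i$ from $\tau$ and the other bits as follows.

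- If those bits have one completion in $\mathcal B(\tau)$, use it.
- If they have two, use the head of the edge between them.
- If they have none, predict $+1$.

For $y\in Q$, the number of wrong predictions is the out-degree of $b$. Its expectation is at most $d+kp$.

The prediction of $b_i$ does not use $b_i$. The decoder can therefore evaluate it with $\tau_i$ replaced by $G_i^{-1}(v)$, for any $v\in[0,1]$. Let $\hat u_i$ be the Lebesgue measure of the set of $v$ for which it predicts $+1$. The correct bit is $+1$ exactly when $v<G_i(y_i)$. Since $G_i(\tau_i)$ is uniform and independent of the other thresholds,
$$|\hat u_i-G_i(y_i)|\le P\big(b_i\text{ is mispredicted}\mid\tau_j,\ j\ne i\big).$$
Taking expectations and summing over $i$ proves (a).

(b) Let $\mathcal E$ be the event that some $z\in Q$ and $z'\in Q'$ are separated by no $\tau_i$ and by at least $h$ of the $\tau_i'$. For a given pair, $\tau'_i$ separates with probability $|G_i(z_i)-G_i(z_i')|$. Thus (F3) gives $P(\Delta>h)\le2P(\mathcal E)$.

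Condition on the unordered pairs $\{\tau_i,\tau_i'\}$. Outside an event of probability at most $2p$, (F1) leaves at most $(2ek/d)^{2d}$ pairs of patterns. A pair witnesses $\mathcal E$ only if it differs on at least $h$ thresholds and all of these are assigned to $\tau'$. This has conditional probability at most $2^{-h}$. ∎

### C. Many rounds

Fix $k\le m$, $T\ge2$ and $0<\lambda\le m$. For $v\in[0,1]$, let $\Psi_v$ be the distribution function on $[0,1]$ with density proportional to $e^{-\lambda|u-v|}$. Then
$$\frac\lambda2e^{-\lambda|u-v|}\le\Psi_v'(u)\le e^\lambda. \tag{4}$$

Let $y\in[0,1]^k$, and let $G_i^0$ be the identity. In round $t=1,\dots,T$, the decoder obtains in some way an estimate $\hat u_i^t\in[0,1]$ of $u_i^t=G_i^{t-1}(y_i)$. It then sets
$$G_i^t=\Psi_{\hat u_i^t}\circ G_i^{t-1}. \tag{5}$$
All these maps are $e^{\lambda T}$-Lipschitz.

**Lemma 2.** *After $\lceil\log_2(mT^2)\rceil$ further rounds, the decoder can find intervals $I_i\ni y_i$ with $|I_i|\le1/2$ and*
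$$\ln\frac1{|I_i|}\ge T\ln\frac\lambda2-1-\lambda\sum_{t=1}^T|\hat u_i^t-u_i^t| . \tag{6}$$

*Proof.* The points $(G_i^t)^{-1}(j/(mT))$, for $0\le t<T$ and $0<j<mT$, cut $[0,1]$ into at most $mT^2$ intervals. Comparator $i$ finds by binary search one such interval $I_i$ containing $y_i$.

For $1\le t\le T$, the interval $G_i^{t-1}(I_i)$ contains $u_i^t$ and has length at most $1/(mT)$. By (4) and $\lambda\le m$,
$$|G_i^t(I_i)|\ge|G_i^{t-1}(I_i)|\,\frac\lambda2\exp\big(-\lambda|\hat u_i^t-u_i^t|-1/T\big).$$
Multiply these inequalities and use $|G_i^T(I_i)|\le1$. ∎

### D. From the average measurement to all measurements

Lemmas 1 and 2 control the product of the interval lengths. A few intervals could still lag behind, and these may be the only ones that see some direction of the signal. The definition of $\sigma$ lets us prevent this.

Call a pair $(\alpha,\beta)$ with $\beta\ge0$ *admissible* if there are $N$, $B$ and $\zeta\in(0,1]$ with the following property. For every $1\le k\le m$, $0\le d\le k$ and $(d,\zeta)$-thin $Q\subseteq[0,1]^k$, some $N$-round procedure satisfies both of these conditions.

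- For every $y\in[0,1]^k$, it returns intervals $I_i\ni y_i$ with $e^{-B}\le|I_i|\le1/2$.
- For every $y\in Q$,
$$E\sum_{i=1}^k\ln\frac1{|I_i|}\ge N(\alpha k-\beta d). \tag{7}$$

**Lemma 3.** *If $(\alpha,\beta)$ is admissible, then $\rho^*\ge e^{\alpha-\beta/\sigma}$. If the procedures are deterministic, the same bound holds for $\rho_{\rm det}$.*

*Proof.* Put $\gamma=\alpha-\beta/\sigma$. We may assume $\gamma>0$. Fix $0<\gamma'<\gamma$.

*Constants.* There is a $\chi$ such that, whenever $L=A\mathbb R^S$ with $|S|\le K$ and $F\subseteq\{1,\dots,m\}$,
$$\operatorname{dist}_\infty(v,L\cap\mathbb R^F)\le\chi\max_{i\notin F}|v_i|\quad\text{for all }v\in L. \tag{8}$$
Indeed, the distance and the maximum are both norms on $L/(L\cap\mathbb R^F)$, and there are finitely many pairs $(S,F)$. An empty maximum is read as $0$.

Put $\xi=\zeta/(3\chi+1)$. Choose $\theta>0$ so small that
$$(1+\theta^2)\big(1-\theta N\gamma\,\xi^{m\theta}+\theta^2B^2\big)\le e^{-\theta N\gamma'}. \tag{9}$$
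This is possible because the left side is $1-\theta N\gamma+O(\theta^2)$. Then choose $M>0$ with $me^{-\theta M}\le\theta^2$, and put $\eta=\xi e^{-M}/(\Lambda\sqrt K)$.

*The scheme.* The decoder keeps intervals $I_i\ni y_i$, initially $[-\Lambda,\Lambda]$. Write $w_i=|I_i|$ and $W=\max_iw_i$. An epoch of $N$ rounds has four steps.

1. Find a sparsest $\hat x$ with $\operatorname{dist}(a_i^T\hat x,I_i)\le W$ for all $i$, and use it as the estimate. Let $S$ be its support and $L=A\mathbb R^S$. Choose $z\in L$ minimizing $\max_i\operatorname{dist}(z_i,I_i)$.
2. Sort the $w_i$ in decreasing order. Cut the list wherever a width is less than $\xi$ times its predecessor. This gives layers $J_1,J_2,\dots$. Put $F_l=J_1\cup\dots\cup J_l$, $L_l=L\cap\mathbb R^{F_l}$ and $L_0=\{0\}$. The projection of $z+L_l$ to the coordinates $J_l$ has dimension $d_l=\dim L_l-\dim L_{l-1}$.
3. Rescale each $I_i$ to $[0,1]$. On all layers in parallel, run the procedure for the $(d_l,\zeta)$-thin set around the rescaled projection.
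4. Enlarge any new interval that is shorter than $e^{-M}$ times the longest new interval to exactly that length.

Thus $w_i\ge e^{-M}W$ at the start of every epoch, and every width at least halves in every epoch. Since $x$ is feasible in step 1, (1) gives
$$\|\hat x-x\|_2\le2W/\nu. \tag{10}$$

*Good epochs.* Fix $x\in\mathcal X$. Call an epoch *bad* if at its start some entry satisfies $\eta W<|x_j|\le2W/\nu$, and *good* otherwise. Because $W$ at least halves, there are at most $s_0=K(1+\log_2(2/(\nu\eta)))$ bad epochs.

In a good epoch, let $x^0$ retain the entries of $x$ whose magnitude exceeds $2W/\nu$. Then
$$\|y-Ax^0\|_\infty\le\Lambda\sqrt K\eta W\le\xi\min_iw_i. \tag{11}$$
So $x^0$ is feasible in step 1, while (10) forces $S$ to contain its support. Hence $S$ equals that support, and $Ax^0\in L$.

By (11) and the choice of $z$, we have $|(Ax^0-z)_i|\le3w_i$ for all $i$. Let $\underline w_l$ be the smallest width in $J_l$. Every width outside $F_l$ is below $\xi\underline w_l$. Therefore (8) and (11) give
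$$\operatorname{dist}_\infty(y,z+L_l)\le(3\chi+1)\xi\underline w_l=\zeta\underline w_l .$$
After rescaling, the measurements in $J_l$ thus lie in the thin set of step 3. So (7) holds on every layer.

*The potential.* Let $\Phi=\sum_iw_i^\theta$, and let $g_i\in[0,B]$ be the decrease of $\ln w_i$ in step 3. By (2),
$$d_1+\dots+d_l=\dim L_l\le|F_l|/\sigma\quad\text{for every }l.$$
The numbers $\underline w_l^\theta$ decrease with $l$. Summation by parts therefore gives
$$\sum_l\underline w_l^\theta d_l\le\frac1\sigma\sum_l\underline w_l^\theta|J_l| .$$
For $i\in J_l$ we also have $\underline w_l\le w_i\le\xi^{-m}\underline w_l$. In a good epoch, conditionally on the past,
$$E\sum_iw_i^\theta g_i\ \ge\ N\sum_l\underline w_l^\theta(\alpha|J_l|-\beta d_l)\ \ge\ N\gamma\sum_l\underline w_l^\theta|J_l|\ \ge\ N\gamma\,\xi^{m\theta}\Phi .$$

Now $e^{-\theta g_i}\le1-\theta g_i+\theta^2B^2$, and step 4 multiplies the potential by at most $1+\theta^2$. By (9), a good epoch multiplies $\Phi$ by at most $e^{-\theta N\gamma'}$ in conditional expectation. A bad epoch does not increase it.

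Hence $\Phi\exp(\theta N\gamma'\cdot\#\{\text{completed good epochs}\})$ is a supermartingale. After $s$ epochs,
$$E\,W^\theta\le m(2\Lambda)^\theta e^{-\theta N\gamma'(s-s_0)} .$$
No constant here depends on $x$. By (10) and Markov's inequality, every $\rho<e^{\gamma'}$ is achieved, with failure probability exponentially small in $t$. The scheme uses no randomness beyond that of the procedures. ∎

### E. The lower bound $\sigma/(2e)$

**Lemma 4.** *Let $c_1,c_2\ge0$, and suppose $\lambda=(c_1+c_2/\sigma)^{-1}\le m$. Suppose that for every $\Gamma,\epsilon>0$ there is a $\zeta>0$ with the following property. For all $k\le m$, all $(d,\zeta)$-thin $Q$ and all $G$ as in Lemma 1, one round yields an estimate with*
$$E\|\hat u-G(y)\|_1\le c_1k+c_2d+\epsilon\quad\text{for every }y\in Q .$$
*Then $\rho^*\ge\lambda/(2e)$. If the round is deterministic, then $\rho_{\rm det}\ge\lambda/(2e)$.*

*Proof.* Take $\Gamma=e^{\lambda T}$ and $\epsilon=1/T$, and use these estimates in (5). The right side of (6) is at most $B=\lambda T+1$. We may therefore enlarge shorter intervals to length $e^{-B}$ without violating (6). For $y\in Q$, summing (6) gives
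$$E\sum_i\ln\frac1{|I_i|}\ge T\Big(k\ln\frac\lambda2-\lambda c_1k-\lambda c_2d\Big)-k-\lambda .$$
The number of rounds is $N=T+O(\ln T)$. So for every $\epsilon'>0$, a large enough $T$ shows that
$$\big(\ln(\lambda/2)-\lambda c_1-\epsilon',\ \lambda c_2\big)$$
is admissible. Apply Lemma 3 and let $\epsilon'\to0$. ∎

Lemma 1(a) supplies the hypothesis with $c_1=0$ and $c_2=1$. Hence $\rho^*\ge\sigma/(2e)$.

### F. Beating bisection when $\sigma>1$

We show that $(\ln2+c,\ c)$ is admissible for some $c>0$ depending on $m$. Lemma 3 then gives $\rho^*\ge2e^{c(1-1/\sigma)}>2$.

Put $r=2m+2$, $\ell=r+1+\lceil\log_2m\rceil$ and $N=T+2$, where $T$ will be large. Take $\zeta=2^{-T-r-2}/m$. If $d=k$, the procedure bisects for $N$ rounds.

If $d<k$, choose $v$ and $s$ with $\|v\|_\infty=|v_{i_0}|=1$ and $|v^Tz-s|\le k\zeta$ on $Q$. Draw $\delta_i$ independently and uniformly from $[0,1]$. Let comparator $i$ bisect $[-\delta_i,2-\delta_i]$. After $t+1$ rounds, $y$ lies in a known cube of side $2^{-t}$.

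Let $z^t$ be the corner of that cube which takes the left endpoint where $v_i\ge0$ and the right endpoint elsewhere. Then
$$v^T(y-z^t)=\sum_i|v_i|\,|y_i-z_i^t| .$$
Consider the first $t\le T$, if there is one, with
$$s+k\zeta-v^Tz^t\le2^{-t-r}. \tag{12}$$
At that time comparator $i_0$ spends one round testing whether $|y_{i_0}-z^t_{i_0}|\le2^{-t-r}$. It then resumes bisection, on the short interval if the test succeeds and on the old one otherwise.

For $y\in Q$, (12) implies the tested inequality, and ties have probability zero. The comparator then gains $r-1$ extra bits. For every $y$, the final intervals are valid and have lengths between $2^{-N-r}$ and $1/2$.

The binary digits of the fractional parts of the $y_i+\delta_i$ are independent fair bits. Suppose digits $t+1,\dots,t+\ell$ are all $0$ where $v_i\ge0$ and all $1$ elsewhere. Then $v^T(y-z^t)\le k2^{-t-\ell}\le2^{-t-r-1}$, so (12) holds if $y\in Q$. For $t=0,\ell,2\ell,\dots$ these events are independent, and each has probability at least $2^{-\ell m}$.

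For large $T$, the test therefore takes place with probability at least $1/2$. It follows that
$$E\sum_i\log_2\frac1{|I_i|}\ge k(N-1)+\frac{r-1}2\ge kN+\frac12 .$$
So (7) holds with $c=\ln2/(2Nm)$. This completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

### A. A deterministic scheme for every matrix

We verify the hypothesis of Lemma 4. If $d=0$, the estimate $G(z)$ for any $z\in Q$ has error at most $2k\Gamma\zeta$.

If $d\ge1$, apply Lemma 1(b) with $Q'=Q$ and $h=\lceil2d\log_2(2ek/d)\rceil+2$. The resulting bound is at most $1/2+4p$, which is less than $1$ for small $\zeta$. Hence some fixed thresholds give $\Delta(Q,Q)\le h$.

Use these thresholds, and take $\hat u=G(z)$ for any $z\in Q$ with the observed bits, or $\hat u=0$ if there is none. For $y\in Q$, the error is at most
$$h\le5d\ln\frac{2ek}{d}\le5d\ln(2\sigma)+\frac{5k}{\sigma}.$$
The last step uses $1+\ln t\le t$ with $t=k/(\sigma d)$. Thus $c_1=5/\sigma$, $c_2=5\ln(2\sigma)$ and $\lambda=\sigma/(5\ln(2e\sigma))$. Lemma 4 gives the first assertion.

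### B. A matrix that forces the logarithm

The construction rests on a correspondence colouring of a complete bipartite graph of degree $D$ with $O(D/\ln D)$ colours. Bernshteyn [16] proves such a bound for all triangle-free graphs. We prove the case we need directly.

Put $q=\lceil2D/\ln D\rceil+1$, and index the rows by pairs $(u,v)\in\{1,\dots,D\}^2$. Choose $A$ so that, on the first $K=2D$ coordinates, row $(u,v)$ is within $\ell_1$-distance $1/(7q)$ of the indicator vector of $\{u,D+v\}$.

Matrices with all square submatrices invertible are dense, so we can require this property as well. Then (1) holds because $m\ge2K$, and Remark 1 gives $\sigma=m/K=D/2$.

Consider signals supported on the first $K$ coordinates. We claim that, for any thresholds, every axis-parallel cube of side $w$ contains one of side $w/(3q)$ on which all bits are constant.

By translating and scaling, we may take the cube to be $[0,1]^K$. For $j\in\{0,\dots,q-1\}^K$, consider the subcube $j/q+[0,1/(3q)]^K$. On it, measurement $(u,v)$ lies in
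$$\frac{j_u+j_{D+v}}q+\Big[-\frac1{7q},\ \frac2{3q}+\frac1{7q}\Big].$$
These intervals have length less than $1/q$. The threshold of row $(u,v)$ therefore lies in the interval for at most one value $f_{uv}$ of the sum $j_u+j_{D+v}$. If there is no such value, set $f_{uv}=0$. It suffices to find $j$ with
$$j_u+j_{D+v}\not\equiv f_{uv}\pmod q\quad\text{for all }u,v .$$

Choose $j_1,\dots,j_D$ independently and uniformly. For fixed $v$, the $D$ residues $f_{uv}-j_u$ are independent and uniform. A given residue is missed with probability
$$(1-1/q)^D\ge e^{-D/(q-1)}\ge D^{-1/2}.$$
The occupancies of the residues are negatively associated [17]. So all $q$ residues are hit with probability at most
$$(1-D^{-1/2})^q\le\exp(-2\sqrt D/\ln D),$$
which is less than $1/D$ for large $D$.

By a union bound, some choice of $j_1,\dots,j_D$ leaves a missed residue for every $v$. Taking that residue as $j_{D+v}$ proves the claim.

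Start from $[0,K^{-1/2}]^K\subseteq\mathcal X$ and apply the claim in each round of a deterministic scheme. After $t$ rounds, all signals in some cube of side $K^{-1/2}(3q)^{-t}$ have produced the same bits. Hence, for large $D$,
$$\rho_{\rm det}\le3q\le\frac{12\sigma}{\ln(2\sigma)}+6\le\frac{12\sigma}{\ln\sigma}.\qquad∎$$

## VI. Proof of Theorem 3

Rescale $[-R,R]^m$ to $[0,1]^m$. For $|S|=K$, the part of $A\mathbb R^S$ inside the cube becomes a $(K,0)$-thin set $Q_S$. Run (5) with $\lambda=m/H$.

To produce the estimates, we keep multiplicative weights on the supports, in the spirit of [18]. Let $\pi$ be a probability vector on the sets $S$, initially uniform. Put $\Pi=(2em/K)^K$ and write $\Delta_{SS'}=\Delta(Q_S,Q_{S'})$.

Lemma 1(b), with $p=0$, gives $P(\Delta_{SS'}>r)\le4\Pi^22^{-r}$ for all real $r\ge0$. Therefore
$$E\,2^{\Delta_{SS'}/2}\le\int_0^\infty\min\{1,4\Pi^2/v^2\}\,dv=4\Pi .$$
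In each round the decoder can thus choose fixed thresholds with
$$\sum_{S,S'}\pi(S)\pi(S')\,2^{\Delta_{SS'}/2}\le4\Pi .$$

Let $\mathcal S$ consist of the supports $S$ for which $Q_S$ contains a point with the observed bits. Put
$$Z(S')=\sum_{S\in\mathcal S}\pi(S)2^{\Delta_{SS'}/4}.$$
By the Cauchy–Schwarz inequality, $\sum_{S'\in\mathcal S}\pi(S')Z(S')\le2\sqrt\Pi\,\pi(\mathcal S)$. So some $S'\in\mathcal S$ has $Z(S')\le2\sqrt\Pi$.

Take $\hat u^t=G^{t-1}(z')$ for a point $z'\in Q_{S'}$ with the observed bits. Replace $\pi(S)$ by $\pi(S)2^{\Delta_{SS'}/4}/Z(S')$ on $\mathcal S$, and by $0$ elsewhere.

A fixed set $S^*$ containing the support of $x$ always belongs to $\mathcal S$ and keeps a positive weight. Also $\|\hat u^t-u^t\|_1\le\Delta_{S^*S'}$. The weight of $S^*$ starts at $\binom nK^{-1}$ and never exceeds $1$. Consequently
$$\sum_{t=1}^T\|\hat u^t-u^t\|_1\le4\log_2\binom nK+4T\log_2(2\sqrt\Pi)=TH .$$

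At least $m/2\ge\kappa$ coordinates therefore satisfy $\lambda\sum_t|\hat u_i^t-u_i^t|\le2T$. By Lemma 2, their intervals have length at most $2eR(2e^2H/m)^T$ in the original scale.

Let $\hat x$ be any $K$-sparse vector whose measurements lie in all the intervals. Applying (3) to $\hat x-x$ and $\kappa$ of these rows gives the stated bound. ∎

## VII. Conclusion

When a fixed measurement vector is quantized repeatedly, the optimal gain per round is $\log_2\sigma+O(1)$ bits of precision, for every matrix that identifies sparse signals. Bisection is optimal exactly when $\sigma=1$. Giving up random thresholds costs at most a factor of order $\ln\sigma$ per round, and this loss does occur.

The results concern noiseless comparators and optimal schemes. We do not claim that our schemes are computationally efficient, or that the particular $\ell_1$ iteration of [8] attains these rates. The exact value of $\rho^*$ between $\sigma/(2e)$ and $e\sigma$ remains open.
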